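# A Short Proof of the Piecewise Linearity of the Kernel Quantile Regression Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conditional distribution can be estimated by fitting its quantiles of every order $\tau\in(0,1)$. Takeuchi, Nomura and Kanamori showed that the kernel quantile regression estimate is piecewise linear in $\tau$, which gives a piecewise-linear estimate of the conditional distribution function. We prove their theorem by differentiating a quadratic polynomial in one variable. The objective is perturbed in the direction of the error of linear interpolation, and the resulting equation forces that error to vanish. The argument uses no Lagrange multipliers, matrix inversion or uniqueness of solutions. It applies to every positive semidefinite kernel and every training set.

## 1 Introduction

The dependence of a scalar output $y$ on an input $\boldsymbol x$ is completely described by its conditional quantiles. Quantile regression (Koenker and Bassett, 1978) estimates them one order $\tau$ at a time, and kernel quantile regression (KQR) does so in a reproducing kernel Hilbert space (Takeuchi et al., 2006; Li et al., 2007). Takeuchi, Nomura and Kanamori (2007), hereafter TNK, treated all orders together. Their main result, Theorem 1, says that the fitted quantile at any input is linear in $\tau$ between consecutive *event points*, the orders at which the signs of the residuals change. Their conditional density estimator rests on this theorem.

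Two kinds of argument are commonly used for such results. The first derives the Karush–Kuhn–Tucker (KKT) conditions and solves a linear system for the multipliers. TNK take this route, following Hastie et al. (2004); a recent general account is Schmelzer and Hastie (2026, Lemma 1). It requires a bordered kernel matrix to be invertible, and it needs a separate analysis when no residual is zero. Singular matrices can be handled within parametric quadratic programming, as Gärtner et al. (2009) do by pivoting in a linear complementarity problem.

The second kind is the shortest that we know in the literature. Mairal and Yu (2012, Lemma 2), working with the Lasso, average two solutions with the same signs and check that the average satisfies the optimality conditions. Hobson et al. (2026, Theorem 6) use a related argument for the constrained Lasso. Carried over to KQR, averaging needs three facts: solutions have multipliers, the KKT conditions imply optimality, and the solution at the intermediate order is unique. The first comes from duality or subdifferential calculus. The third needs its own argument, since uniqueness can fail for KQR.

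Our proof of the interpolation formula needs none of these facts. We take three solutions with the same residual signs and let $h$ be the error made by interpolating the middle one from the outer two. Along $h$ the objective has no kink at any of the three solutions, so its ordinary derivative is zero. This one equation shows first that $h$ is constant and then that the constant is zero. Working in directions that preserve the active constraints is the classical null-space idea (Nocedal and Wright, 2006, Chapter 16). What we add is the choice of the single direction $h$, which removes both the linear system and the case analysis.

Section 2 fixes notation. Section 3.1 contains the argument, and the rest of section 3 shows that the events are finite in number and describes the jumps. Section 4 states the theorem and also treats TNK's separate risk bound. Section 5 gives an example, and section 6 concludes.

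## 2 Kernel Quantile Regression (KQR)

Fix training pairs $\{(\boldsymbol x_i,y_i)\}_{i=1}^n\subset\mathcal X\times\mathbb R$ with $n\ge1$, a number $\lambda>0$, and a positive semidefinite kernel $K$ with reproducing kernel Hilbert space $\mathcal H$. Ties and repeated points are allowed. A model is a pair $f=(g,b)\in\mathcal H\times\mathbb R$, evaluated as $f(\boldsymbol x)=g(\boldsymbol x)+b$. A *solution at* $\tau\in[0,1]$ is a minimizer of

$$
J_\tau(f)=\sum_{i=1}^n\psi_\tau\bigl(y_i-f(\boldsymbol x_i)\bigr)+\frac\lambda2\|g\|^2,
\qquad \psi_\tau(r)=\bigl(\tau-\mathbf 1\{r<0\}\bigr)\,r. \tag{1}
$$

The *pattern* of $f$ is the vector in $\{-1,0,1\}^n$ of the signs of its residuals $y_i-f(\boldsymbol x_i)$. It encodes the sets $\mathcal I^-,\mathcal I^0,\mathcal I^+$ of TNK.

A *path* is any choice of a solution $f_\tau=(g_\tau,b_\tau)$ for each $\tau\in(0,1)$. Its *event points* are $0$, $1$, and the orders at which its pattern is not locally constant. Thus the pattern is constant on every open interval that contains no event point.

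## 3 Kernel Quantile Regression Path

### 3.1 Linearity between event points

**Lemma 1.** *Let $\sigma<\sigma'$ and $\tau=(1-t)\sigma+t\sigma'$ with $0<t<1$. If $f_\sigma,f_\tau,f_{\sigma'}$ are solutions at these orders and have the same pattern, then $f_\tau=(1-t)f_\sigma+tf_{\sigma'}$.*

*Proof.* Put

$$
h=(u,c)=f_\tau-(1-t)f_\sigma-tf_{\sigma'}.
$$

Let $\chi_i=1$ if the common sign of the $i$-th residual is negative, and $\chi_i=0$ otherwise. If that sign is zero, all three models take the value $y_i$ at $\boldsymbol x_i$, so $h(\boldsymbol x_i)=0$. Hence, for $\rho\in\{\sigma,\tau,\sigma'\}$ and small $|\varepsilon|$, the model $f_\rho+\varepsilon h$ still has the common pattern, and

$$
J_\rho(f_\rho+\varepsilon h)=\sum_{i=1}^n(\rho-\chi_i)\bigl(y_i-f_\rho(\boldsymbol x_i)-\varepsilon h(\boldsymbol x_i)\bigr)+\frac\lambda2\|g_\rho+\varepsilon u\|^2.
$$

This polynomial in $\varepsilon$ has a local minimum at $0$, so its derivative vanishes there:

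$$
\lambda\langle g_\rho,u\rangle=\sum_{i=1}^n(\rho-\chi_i)\,h(\boldsymbol x_i). \tag{2}
$$

Add the equations (2) for $\rho=\tau,\sigma,\sigma'$ with weights $1,-(1-t),-t$. The right-hand sides are affine in $\rho$ and cancel, leaving $\lambda\|u\|^2=0$. Thus $u=0$, and (2) becomes $0=c\,(n\rho-\sum_i\chi_i)$. This holds for more than one value of $\rho$, so $c=0$. □

Suppose that a path has no event point in $(a,a')$. By Lemma 1, any three points of its graph over this interval are collinear, so $\tau\mapsto f_\tau$ is affine there. In particular the one-sided limits $f_{a+}$ and $f_{a'-}$ exist, and

$$
f_\tau=\frac{a'-\tau}{a'-a}\,f_{a+}+\frac{\tau-a}{a'-a}\,f_{a'-},\qquad a<\tau<a'. \tag{3}
$$

The limits are solutions at $a$ and $a'$, because $J$ is jointly continuous and we may pass to the limit in $J_\tau(f_\tau)\le J_\tau(f)$ for each $f$.

Evaluating (3) at an input gives the formula in TNK's theorem. The next two subsections are not used in deriving it.

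### 3.2 Existence of a path and the number of events

TNK work with a finite list of events. The following two lemmas justify this for all data. The first is standard.

**Lemma 2.** *A solution exists at every $\tau\in[0,1]$. Solutions at the same order differ only in their intercepts, and the solution is unique if $n\tau$ is not an integer.*

**Lemma 3.** *Every path has finitely many event points.*

See A.1 and A.2 for the proofs. We list the event points as $0=\tau_0<\tau_1<\dots<\tau_L=1$.

### 3.3 Jumps and boundary values

When the solution is not unique, the next lemma identifies the limits that appear in (3). It is proved in A.3.

**Lemma 4.** *For $\tau<1$, the limit $f_{\tau+}$ is the solution at $\tau$ with the largest intercept. For $\tau>0$, the limit $f_{\tau-}$ is the one with the smallest intercept. In particular, $f_{0+}=(0,\min_i y_i)$ and $f_{1-}=(0,\max_i y_i)$.*

A path can therefore jump only at multiples of $1/n$, and a jump raises the intercept while leaving $g$ unchanged. TNK record a jump as two events at the same order, one for each limit.

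## 4 KQR-path and the conditional distribution

### 4.1 Conditional distribution estimate from KQR-path

We can now state TNK's Theorem 1, without the invertibility assumed in its original derivation.

**Theorem 1.** *For any training set, positive semidefinite kernel and $\lambda>0$, a path exists, and every path has finitely many event points $\tau_0<\dots<\tau_L$. For every $\boldsymbol x_0\in\mathcal X$ and $\tau_\ell<\tau<\tau_{\ell+1}$,*

$$
f_\tau(\boldsymbol x_0)=\frac{\tau_{\ell+1}-\tau}{\tau_{\ell+1}-\tau_\ell}\,f_{\tau_\ell+}(\boldsymbol x_0)+\frac{\tau-\tau_\ell}{\tau_{\ell+1}-\tau_\ell}\,f_{\tau_{\ell+1}-}(\boldsymbol x_0), \tag{4}
$$

*where $f_{\tau_\ell+}$ and $f_{\tau_{\ell+1}-}$ are solutions at $\tau_\ell$ and $\tau_{\ell+1}$.*

The first sentence follows from Lemmas 2 and 3, and (4) is (3) evaluated at $\boldsymbol x_0$.

TNK write $\hat F_{y|\boldsymbol x=\boldsymbol x_0}(\tau)$ in this formula. As their proof shows, it concerns the estimated quantile function, whose inverse is the estimated cumulative distribution function (CDF). To make the inversion precise, let $U$ be uniform on $(0,1)$ and set

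$$
\hat F(y|\boldsymbol x_0)=P\{f_U(\boldsymbol x_0)\le y\}.
$$

If the fitted quantiles are nondecreasing in $\tau$, this is their generalized inverse. If they cross, it is the CDF that underlies the rearrangement of Chernozhukov et al. (2010). In both cases (4) gives

$$
\hat F(y|\boldsymbol x_0)=\sum_{\ell=0}^{L-1}(\tau_{\ell+1}-\tau_\ell)\,G_\ell(y),
$$

where $G_\ell$ is the CDF of the uniform distribution between $f_{\tau_\ell+}(\boldsymbol x_0)$ and $f_{\tau_{\ell+1}-}(\boldsymbol x_0)$, or of a point mass if these coincide. So $\hat F$ is piecewise linear in $y$, with jumps only where a piece of (4) is constant.

The linearity of TNK's multipliers also follows under their assumption. The multipliers $\alpha_{\tau i}$ equal $\tau$ on $\mathcal I^+$ and $\tau-1$ on $\mathcal I^-$, sum to zero, and satisfy $\sum_i\alpha_{\tau i}K(\boldsymbol x_i,\cdot)=\lambda g_\tau$. In the setting of Lemma 1, the vector $z=\alpha_\tau-(1-t)\alpha_\sigma-t\alpha_{\sigma'}$ is thus supported on $\mathcal I^0$, with $\sum_i z_i=0$ and $\sum_i z_iK(\boldsymbol x_i,\cdot)=0$. Their bordered matrix annihilates $(0,z_{\mathcal I^0})$, so $z=0$ whenever that matrix is invertible.

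### 4.2 Uniform bound on the risk

TNK's Theorem 3 is a risk bound that is logically independent of the path theorem. They deduce it from an inequality of Pollard (1984). For completeness we prove it directly. The method is standard symmetrization (see van der Vaart and Wellner, 1996, Section 2.3), and we claim no novelty for it.

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $Z=(X,Y)$. Let $\mathcal F$ be a class of models with $\|g\|\le\bar A$, and put

$$
R_\tau[f]=E\,\psi_\tau(Y-f(X)),\qquad \phi(z;f,\tau)=\psi_\tau(y-f(x))+\frac{\lambda_n}{2}\|g\|^2.
$$

Suppose that the members of $\mathcal G=\{\phi(\cdot\,;f,\tau):f\in\mathcal F,\ \tau\in[0,1]\}$ are bounded by $C$. Let $f^*_\tau$ minimize $R_\tau$ over $\mathcal F$, and let $\hat f_\tau$ minimize $\sum_i\phi(Z_i;f,\tau)$ over $\mathcal F$. Write $\mathcal N_\infty(\delta,\mathcal G,n)$ for the supremum, over samples of size $n$, of the number of maximum-norm balls of radius $\delta$ needed to cover the restriction of $\mathcal G$ to the sample. As in the original, the suprema below are taken to be measurable.

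**Theorem 2.** *If $\varepsilon>\lambda_n\bar A^2$, then*

$$
P\Bigl\{\sup_{\tau\in[0,1]}\bigl(R_\tau[\hat f_\tau]-R_\tau[f^*_\tau]\bigr)>\varepsilon\Bigr\}\le2\,\mathcal N_\infty(\varepsilon/2^5,\mathcal G,n)\exp\Bigl\{-\frac{9n\varepsilon^2}{2^9C^2}\Bigr\}.
$$

See A.4 for the proof. This implies TNK's inequality, which has $8$ in place of $2$ and $2^{-11}$ in place of $9/2^9$.

## 5 An Example

A three-point data set shows both of the situations that complicate the linear-system argument. Take $K(x,x')=xx'$ and the training pairs $(-1,-1),(0,0),(1,1)$, so that $f(x)=wx+b$.

For fixed $w$, the optimal intercept is $-|1-w|$, $0$ or $|1-w|$ according as $\tau$ lies in the first, second or last third of $(0,1)$. The objective then equals

$$
m(\tau)|1-w|+\frac\lambda2w^2,\qquad m(\tau)=\min\{3\tau,\,1,\,3(1-\tau)\},
$$

and is minimized at $w=\min\{1,m(\tau)/\lambda\}$.

For $\lambda=1/2$ we obtain

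$$
f_\tau(x)=\begin{cases}6\tau(x+1)-1,&0<\tau\le1/6,\\ x,&1/6\le\tau\le5/6,\\ 6(1-\tau)(x-1)+1,&5/6\le\tau<1.\end{cases}
$$

All three residuals vanish on the middle interval. The bordered matrix is singular there, with null vector $(0,1,-2,1)^\top$, although the training points are distinct.

For $\lambda=2$, the intercept jumps from $-1/2$ to $0$ at $\tau=1/3$, and from $0$ to $1/2$ at $\tau=2/3$. The one-sided limits in (4) are therefore necessary. Theorem 1 covers both values of $\lambda$.

## 6 Conclusions

The linearity of the KQR path between events follows from the single equation (2), obtained by differentiating the objective along the interpolation error. The same lemma shows that there are finitely many events. Singular kernel matrices, repeated observations and simultaneous events need no special treatment.

Our argument establishes the form of the path but does not compute it, and it does not address the conjecture that the number of events is $\mathcal O(n)$. Multipliers remain useful for locating the events, as in the algorithms of TNK and Gärtner et al. (2009).

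## A Proofs

### A.1 Proof of Lemma 2

*Proof.* At $\tau=0$ and $\tau=1$ the minimum of (1) is zero. The solutions are the pairs $(0,b)$ with $b\le\min_i y_i$ and with $b\ge\max_i y_i$, respectively.

Let $0<\tau<1$. Projecting $g$ onto the span of the $K(\boldsymbol x_i,\cdot)$ preserves the residuals and does not increase $\|g\|$, so we may minimize over a finite-dimensional space. There $J_\tau$ is continuous and has bounded sublevel sets: the penalty bounds $g$, and then $\psi_\tau(r)\ge\min\{\tau,1-\tau\}|r|$ bounds $b$. Hence a solution exists.

The loss is convex and the penalty is strictly convex in $g$, so all solutions share the same $g$. If two intercepts are optimal, so are all those between them, and one of these leaves no residual equal to zero. At that intercept $0=\partial J_\tau/\partial b=k-n\tau$, where $k$ is the number of negative residuals. Thus $n\tau$ is an integer. □

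### A.2 Proof of Lemma 3

*Proof.* We use the familiar device of comparing finitely many affine candidates. By Lemma 1, the points $(\tau,f_\tau)$ with any one pattern lie on a line. Hence there are affine maps $p_1,\dots,p_m:\mathbb R\to\mathcal H\times\mathbb R$, with $m\le3^n$, such that $f_\tau\in\{p_1(\tau),\dots,p_m(\tau)\}$ for every $\tau\in(0,1)$.

Each residual of each $p_j(\tau)$ is affine in $\tau$. Cut $(0,1)$ at the multiples of $1/n$ and at the roots of those residuals that are not identically zero. On each resulting open interval, every $p_j(\tau)$ has a constant pattern, so $J_\tau(p_j(\tau))$ is a polynomial in $\tau$. Cut again at the roots of the nonzero pairwise differences of these polynomials.

On each of the finitely many open intervals that remain, one candidate $p_j$ has the smallest objective value throughout. Since $f_\tau$ is among the candidates, $p_j(\tau)$ is a solution, and it equals $f_\tau$ by Lemma 2. The interval therefore contains no event point. □

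### A.3 Proof of Lemma 4

*Proof.* By Lemma 3 and section 3.1, the limits exist and are solutions at $\tau$. Let $f$ be any solution at $\tau$, and let $\tau<\sigma<1$. Optimality at the two orders gives

$$
J_\sigma(f_\sigma)-J_\tau(f_\sigma)\le J_\sigma(f)-J_\tau(f).
$$

By (1), $J_\sigma-J_\tau$ is $\sigma-\tau$ times the sum of the residuals. Hence $\sum_i f_\sigma(\boldsymbol x_i)\ge\sum_i f(\boldsymbol x_i)$, and letting $\sigma\downarrow\tau$ gives the same inequality for $f_{\tau+}$. By Lemma 2, $f_{\tau+}$ and $f$ differ only in their intercepts, so that of $f_{\tau+}$ is at least that of $f$.

For $\sigma<\tau$ the factor $\sigma-\tau$ is negative, which gives the claim for $f_{\tau-}$. The boundary values follow from the solution sets listed in A.1. □

### A.4 Proof of Theorem 2

*Proof.* Put $D_\pm=\sup_{\phi\in\mathcal G}\pm\bigl(E\phi(Z)-\frac1n\sum_i\phi(Z_i)\bigr)$. For every $\tau$,

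$$
R_\tau[\hat f_\tau]\le\frac1n\sum_i\phi(Z_i;\hat f_\tau,\tau)+D_+\le\frac1n\sum_i\phi(Z_i;f^*_\tau,\tau)+D_+\le R_\tau[f^*_\tau]+\frac\varepsilon2+D_-+D_+.
$$

On the event in the theorem, one of $D_\pm$ therefore exceeds $\varepsilon/4$.

Let $Z'_1,\dots,Z'_n$ be an independent copy of the sample, and let $\xi_1,\dots,\xi_n$ be uniform signs, independent of each other and of both samples. For $t>0$,

$$
Ee^{tD_\pm}\le E\exp\Bigl\{\sup_\phi\frac tn\sum_i\xi_i\bigl(\phi(Z'_i)-\phi(Z_i)\bigr)\Bigr\}\le E\exp\Bigl\{\sup_\phi\frac{2t}n\sum_i\xi_i\bigl(\phi(Z_i)-C/2\bigr)\Bigr\}.
$$

The first step uses Jensen's inequality and the exchangeability of $Z_i$ and $Z'_i$. The second splits the supremum in two and applies the Cauchy–Schwarz inequality.

Condition on the sample, and cover the restriction of $\mathcal G$ by at most $N=\mathcal N_\infty(\delta,\mathcal G,n)$ balls of radius $\delta$. Since $0\le\phi\le C$, their centers $v$ may be clipped to $[0,C]^n$. As $\cosh s\le e^{s^2/2}$, the last expectation, taken over the signs, is at most

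$$
e^{2t\delta}\sum_v\prod_i\cosh\frac{2t(v_i-C/2)}n\le N\exp\Bigl\{2t\delta+\frac{t^2C^2}{2n}\Bigr\}.
$$

With $\delta=\varepsilon/32$ and $t=3n\varepsilon/(16C^2)$, Markov's inequality gives $P\{D_\pm>\varepsilon/4\}\le N\exp\{-9n\varepsilon^2/(512C^2)\}$. Adding the two bounds proves the theorem. □
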